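# Online Direct Preference Optimization with Large Rewards: An Exponential Separation between Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of Direct Preference Optimization (DPO) depends on how response pairs are sampled. For rewards in $[0,1]$, Shi, Zhou and Du showed that a policy-guided sampler and a reward-guided sampler both converge quadratically. We determine what happens for an arbitrary reward range $R$, under tabular softmax parametrization. Started at the reference policy, the unmodified policy-guided sampler reaches accuracy $\epsilon$ in $R+\log_2\log_2(1/\epsilon)+O(1)$ exact gradient steps, which is ***linear*** in $R$. Its worst-case error is exactly optimal among samplers that treat identical responses alike and step by at most the inverse curvature. In that class, drawing both responses from one distribution costs ***exponentially*** many steps in the worst case. The reward-guided sampler is exponentially slow on every instance, although it knows the true reward. We also identify the trajectory: after $T$ steps, the implicit reward is within $O(\log T)$ of the projection of the true reward onto a permutohedron scaled by $T$.

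## 1 Introduction

DPO (Rafailov et al., 2023) aligns a language model by fitting its log-probability ratios directly to pairwise preferences. In the online version the learner also chooses which pairs to compare, so the sampler becomes part of the optimizer.

Shi et al. (2024) made this point precise. They proved that uniform sampling, `DPO-Unif`, converges linearly, while two mixed samplers converge quadratically. The first, `DPO-Mix-R`, is guided by the true reward. The second, `DPO-Mix-P`, substitutes the current implicit reward and receives a slightly weaker bound.

These results assume rewards in $[0,1]$, so that no response beats another with probability above $0.74$. Correct and incorrect answers can be much further apart. For a reward range $R$, the Taylor remainder in that analysis carries a factor of order $e^R$, and the argument fails already at $R=2$. Shi et al. (2025) meet the same factor for the on-policy form of the sampler and caution that large rewards might slow training or make it diverge. To our knowledge, the behavior of the mixed samplers for large $R$ has not been determined.

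**Contributions.** We analyze this regime for any number of responses and any reward.

- **An exact global rate.** `DPO-Mix-P` never overshoots a reward gap and converges quadratically after $\lceil R\rceil$ steps. Its worst-case error equals that of a scalar Newton iteration, and a matching lower bound holds at every step. The guarantee survives gradient noise that is only polynomially small in $R$. See Theorems 1, 2 and 5.
- **Exponential separations.** Stable samplers that treat identical responses alike and draw both responses from one distribution need $\Omega(e^R)$ steps, even with adaptive learning rates. `DPO-Mix-R` needs $\Omega(e^{R/2})$ steps on every instance. See Theorems 2 and 3.
- **The trajectory.** `DPO-Mix-P` follows an explicit path from the ranks of the responses to their rewards. This gives its running time on each instance up to an additive $O(\log R)$. See Theorem 4.

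## 2 Related Work

**Samplers in DPO.** The algorithms and the noise model we study are due to Shi et al. (2024). Feng et al. (2025) analyze an on-policy form of the mixed sampler, T-PILAF, whose gradient agrees with the policy gradient up to a second-order term. Shi et al. (2025) bound that term with a constant exponential in the reward range. Kim et al. (2026) prove fast convergence of on-policy DPO through improving coverage, with a DPO problem solved in each round. We count individual gradient steps.

**Large rewards.** Chen et al. (2025) obtain sample complexity polynomial in the reward range for finding a high-reward policy. They use an exploration bonus and an optimization oracle, and update a comparator over $\lceil R\rceil$ stages. Our target is the whole regularized optimum, and the loss is unchanged.

**Optimization of logistic models.** Rates for fitting Bradley–Terry scores to fixed comparisons are given by Vojnovic et al. (2019) and Han et al. (2026). Damped and trust-region Newton methods can avoid the condition number of logistic losses (Karimireddy et al., 2018), but they solve a subproblem involving the Hessian at each step. Monotone convergence of Newton's method for concave equations is classical (Ortega and Rheinboldt, 1970). It covers the two-response case of Theorem 1. What we add there is that no other instance is worse.

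**Soft ranks and sticky particles.** Blondel et al. (2020) use projection onto the permutohedron as a differentiable ranking operator and compute it by isotonic regression. The same kind of merging path occurs in one-dimensional convex clustering (Hocking et al., 2011) and in sticky particle dynamics (Brenier and Grenier, 1998). That picture suggested Theorem 4.

## 3 Preliminaries

**Notations.** Let $\sigma(u)=1/(1+e^{-u})$, so that $1/\sigma'(u)=2+e^u+e^{-u}$. For a vector $v$, write $v_{ab}=v_a-v_b$ and $\|v\|_{\rm sp}=\max_{a,b}|v_{ab}|$. The mean of $v$ over a set $S$ is $\operatorname{avg}_S v$. We call $v$ *sorted* if $v_1\le v_2\le\cdots$.

### 3.1 Bandits and Preferences

The responses are $\mathcal Y=\{1,\dots,A\}$ with $A\ge2$. For the analysis we label them so that the reward $r\in\mathbb R^A$ is sorted. Its range is $R=\|r\|_{\rm sp}$. Response $a$ is preferred to $b$ with probability $\sigma(r_{ab})$.

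Policies are $\pi_\theta(a)\propto e^{\theta_a}$, and the reference policy $\pi_{\rm ref}$ has parameter $\theta_{\rm ref}$. For $\beta>0$, the value $V(\pi)=\mathbb E_\pi r-\beta\,\mathsf{KL}(\pi\|\pi_{\rm ref})$ is maximized by $\pi^\star\propto\pi_{\rm ref}e^{r/\beta}$. The *implicit reward* and the *residual* are
$$z=\beta(\theta-\theta_{\rm ref}),\qquad \delta=r-z.$$
As in Shi et al. (2024), the error is $\|\delta\|_{\rm sp}$. It bounds the value gap, since $V(\pi^\star)-V(\pi_\theta)=\beta\,\mathsf{KL}(\pi_\theta\|\pi^\star)\le\|\delta\|_{\rm sp}$.

### 3.2 DPO with Samplers

**Definition 1 (Exact DPO).** At each step, a *sampling scheme* chooses finitely many pairs of distributions $(\pi_i^{\mathsf{s1}},\pi_i^{\mathsf{s2}})$, coefficients $\alpha_i\ge0$, and a learning rate $\eta>0$. These choices may depend on $r$ and on the past. With
$$\pi_i^{\mathsf s}(a,b)=\pi_i^{\mathsf{s1}}(a)\pi_i^{\mathsf{s2}}(b)+\pi_i^{\mathsf{s1}}(b)\pi_i^{\mathsf{s2}}(a)$$
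held fixed, it takes a gradient step of size $\eta$ on
$$\mathcal L(\theta)=-\sum_i\alpha_i\sum_{a,b}\pi_i^{\mathsf s}(a,b)\,\sigma(r_{ab})\log\sigma(z_{ab}).$$

In terms of the weights $w(a,b)=A\eta\beta^2\sum_i\alpha_i\pi_i^{\mathsf s}(a,b)$, the step is
$$z_a\leftarrow z_a+\frac1A\sum_b w(a,b)\big(\sigma(r_{ab})-\sigma(z_{ab})\big).\tag{1}$$

**Definition 2 (Samplers of Shi et al., 2024).** All three use $\eta=1/(\beta^2A)$.

- `DPO-Unif` uses a uniform pair with coefficient $2A^2$. Thus $w(a,b)=4$.
- `DPO-Mix-P` mixes ① a uniform pair with coefficient $A^2$ and ② the pair $\pi^{\mathsf{s1}}\propto e^{z}$, $\pi^{\mathsf{s2}}\propto e^{-z}$ with coefficient $\sum_{a,b}e^{z_{ab}}$. Thus $w(a,b)=1/\sigma'(z_{ab})$.
- `DPO-Mix-R` is the same mixture with $r$ in place of $z$. Thus $w(a,b)=1/\sigma'(r_{ab})$.

The lower bounds concern the following classes.

**Definition 3.** A sampling scheme is

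- *anonymous* if each of its distributions gives equal probability to responses that have the same reward and the same history of logits;
- *homogeneous* if $\pi_i^{\mathsf{s1}}=\pi_i^{\mathsf{s2}}$ for all $i$ at every step;
- *$\lambda$-stable* if $\eta\nabla^2\mathcal L\preceq\lambda I$ at the current iterate at every step, that is,
$$\frac1A\sum_{a<b}w(a,b)\,\sigma'(z_{ab})\,v_{ab}^2\le\lambda\|v\|_2^2\qquad\text{for all }v.\tag{2}$$

**Remark 1.** The value $\lambda=2$ is the usual stability threshold of gradient descent. Only the current curvature is restricted, so learning rates may grow as the loss flattens. `DPO-Unif` and `DPO-Mix-P` are anonymous and $1$-stable, because $w(a,b)\sigma'(z_{ab})\le1$.

Our question is:

> ***How does the number of steps depend on the reward range, and which sampler makes that dependence smallest?***

## 4 Main Results

### 4.1 Theoretical Findings

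All results use the following condition.

**Condition 1.** The reward $r\in\mathbb R^A$ and the coefficient $\beta>0$ are arbitrary. Training starts at $\theta^{(0)}=\theta_{\rm ref}$, so $z^{(0)}=0$.

Let $\tau$ be the first step at which the error is at most $1$. Our benchmark is Newton's method for the scalar equation $\sigma(U)=\sigma(R)$:
$$U_0=0,\qquad U_{t+1}=U_t+\frac{\sigma(R)-\sigma(U_t)}{\sigma'(U_t)},\qquad E_t(R):=R-U_t.$$

#### 4.1.1 For exact DPO

A step of `DPO-Mix-P` averages one scalar Newton step for each opponent. We replace Taylor expansion by an invariant: both $z$ and $r-z$ remain sorted. Under this invariant the Newton step is subadditive, so intermediate responses can only help to separate the best response from the worst. The proof is in Appendix A.2.

**Theorem 1 (Upper bound of `DPO-Mix-P`).** Under Condition 1, `DPO-Mix-P` satisfies the following for all integers $T,k\ge0$.

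(a) $0\le z^{(T)}_{ab}\le r_{ab}$ whenever $a>b$.

(b) $\|\delta^{(T)}\|_{\rm sp}\le E_T(R)$, with equality if $r$ takes only two values.

(c) $E_T(R)\le\log(1+e^{R-T})$ and $E_{T+1}(R)\le E_T(R)^2/2$. In particular,
$$\big\|\delta^{(\lceil R\rceil+k)}\big\|_{\rm sp}\le0.5^{\,2^k-1}.$$

**Remark 2.** For $R\le1$ we have $E_1(R)=R-2\tanh(R/2)<0.076$. The error is therefore at most $2\cdot0.195^{2^T}$ for $T\ge1$. This improves the bound $0.611^{2^T-1}$ of Shi et al. (2024) in their own setting.

For the lower bound we split the responses into a good half and a bad half. Anonymity reduces the dynamics to the gap between the halves, and stability limits the weight on pairs that cross it. A homogeneous sampler must also put comparable weight on pairs inside a half. Those pairs have constant curvature, which keeps the crossing weight bounded. The proof is in Appendix A.3.

**Theorem 2 (Lower bounds for anonymous samplers).** Let $|S|=\lfloor A/2\rfloor$ and $r=R\,\mathbb 1_S$. Let $\pi_{\rm ref}$ be constant on $S$ and on its complement. Under Condition 1, every anonymous $\lambda$-stable scheme satisfies the following.

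(a) If $\lambda=1$, then $\|\delta^{(T)}\|_{\rm sp}\ge E_T(R)$ for every $T$.

(b) $\tau\ge(R-1)/(2\lambda)$.

(c) If the scheme is homogeneous, $A\ge4$ and $R>1$, then $\tau\ge\frac15e^{R-1-2\lambda}$.

Thus `DPO-Mix-P` is exactly minimax optimal among anonymous $1$-stable schemes, for all $A$, $R$ and $T$ at once. The competitors may know $r$.

**Remark 3.** The coefficient of component ② grows during training, so `DPO-Mix-P` implicitly increases its step size. Part (c) shows that a stable increase of the step size cannot by itself produce the speed-up. Some restriction such as (2) is necessary, since one uniform step with a learning rate tuned to $R$ solves this particular instance.

`DPO-Mix-R` obeys the opposite invariant. It uses the weights suited to the optimum from the start, so its first step overshoots by an exponential amount. Each later step removes only a constant. The proof is in Appendix A.4.

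**Theorem 3 (Lower bound of `DPO-Mix-R`).** Under Condition 1, the error of `DPO-Mix-R` tends to zero. However, for every $r$ and every $T\ge1$, we have $z^{(T)}_{ab}\ge r_{ab}$ whenever $a>b$, and
$$\|\delta^{(T)}\|_{\rm sp}\ge2\sinh(R/2)-R-4(T-1).$$

We next describe the path of `DPO-Mix-P`. Define the centered ranks $q_a=(2a-A-1)/A$ and the seminorm
$$\Gamma(v)=\max_{\emptyset\ne S\subsetneq\mathcal Y}\big(\operatorname{avg}_Sv-\operatorname{avg}_{\mathcal Y\setminus S}v\big).$$
Taking $S=\{A\}$ and $S=\mathcal Y\setminus\{1\}$ shows that $\Gamma(r)\ge R/2$, and clearly $\Gamma(r)\le R$. The set
$$\mathcal P=\Big\{v:\ \sum_av_a=0,\ \ \Gamma(v)\le1\Big\}$$
is the permutohedron whose vertices are the permutations of $q$. Let $\Pi_T$ be the Euclidean projection onto $T\mathcal P$.

A pair whose gap is far from fitted exerts a force of about one unit, however large the gap is. Each response therefore moves at a speed set by its rank, and responses move together once their mutual gaps are fitted. Appendix A.5 turns this description into a uniform estimate.

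**Theorem 4 (Trajectory of `DPO-Mix-P`).** Under Condition 1, `DPO-Mix-P` satisfies, for every $T\ge1$,
$$\big\|z^{(T)}-\Pi_T(r)\big\|_\infty\le5+3\log T.$$
Consequently, on every instance,
$$|\tau-\Gamma(r)|\le12+6\log(1+R).$$

**Remark 4.** The first bound depends on neither $A$ nor $r$. Two-valued rewards have $\Gamma(r)=R$, whereas equally spaced rewards have $\Gamma(r)=\frac{A}{2(A-1)}R$. Intermediate responses can thus halve the leading term of the running time, and can do no more.

#### 4.1.2 For empirical DPO

In the noise model of Shi et al. (2024), a vector $\xi^{(t)}$ is added to the update (1). Given the past, each coordinate is sub-Gaussian with scale $\varsigma$, meaning that $\mathbb P(|\xi_a^{(t)}|>x)\le2e^{-x^2/(2\varsigma^2)}$.

Noise breaks the invariant. However, the Jacobian along the exact trajectory is a stochastic matrix, so perturbations are not amplified to first order. The proof is in Appendix B.

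**Theorem 5.** Fix an integer $k\ge0$ and $\gamma\in(0,1)$. Put $T_0=\lceil R\rceil+3$, $T=T_0+k$ and $\nu=\varsigma\sqrt{2\log(2AT/\gamma)}$. Under Condition 1, if $\nu\le1/(16T_0^2)$, then with probability at least $1-\gamma$, noisy `DPO-Mix-P` satisfies
$$\|\delta^{(T)}\|_{\rm sp}\le4^{-2^k}+5\nu.$$

The earlier guarantee is a mean-square bound for $R\le1$ and uses an extra rejection step. This high-probability bound needs no such step.

### 4.2 A Numerical Example

Take $R=20$. By Theorem 1, `DPO-Mix-P` has error below $10^{-9}$ after $25$ steps on every instance. To reach error $1$, `DPO-Mix-R` needs more than $5{,}500$ steps on every instance. On the instance of Theorem 2 with $A\ge4$, `DPO-Unif` needs more than $4.8$ million. These numbers are evaluations of the bounds; we report no experiments.

## 5 Implications for Practical DPO

**Changing the base distribution.** Practical mixed samplers replace the uniform distribution by a distribution $\mu$ of full support. They mix ① $(\mu,\mu)$ with coefficient $1$ and ② the pair proportional to $(\mu e^z,\mu e^{-z})$ with coefficient $\mathbb E_\mu e^z\,\mathbb E_\mu e^{-z}$. Dividing the $a$-th gradient coordinate by $\mu(a)$ and using the learning rate $1/\beta^2$ gives
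$$z_a\leftarrow z_a+\sum_b\mu(b)\,\frac{\sigma(r_{ab})-\sigma(z_{ab})}{\sigma'(z_{ab})}.\tag{3}$$
Uniform $\mu$ gives `DPO-Mix-P`. The choice $\mu=\pi_\theta$ gives natural gradient descent with T-PILAF, because the gradient sums to zero and the Fisher matrix is $\operatorname{diag}(\mu)-\mu\mu^\top$.

**Corollary 1.** Theorem 1 holds for (3), even if $\mu$ changes arbitrarily between steps. Every iterate also satisfies
$$V(\pi_\theta)\ge V(\pi_{\rm ref}),\qquad \mathsf{KL}(\pi_\theta\|\pi_{\rm ref})\le\mathsf{KL}(\pi^\star\|\pi_{\rm ref}).$$

So this form of on-policy training cannot diverge, however large the rewards are. The proof is in Appendix A.2.

**What early stopping returns.** Suppose consecutive rewards differ by at least $2T/A$. Then $r-Tq$ is sorted, so $\Pi_T(r)=Tq$. By Theorem 4, the implicit reward of `DPO-Mix-P` is $T$ times the centered rank, up to $O(\log T)$. The sizes of the reward gaps enter the leading term only later.

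**Existing approaches.** The table lists the number of steps needed to reach error $1$.

| Sampler | Learning rate | Steps |
|---|---|---|
| Uniform, vanilla $(\pi_{\rm ref},\pi_{\rm ref})$, on-policy $(\pi_\theta,\pi_\theta)$, and their mixtures | any $2$-stable rule | $\Omega(e^R)$ in the worst case |
| `DPO-Mix-R` | $1/(\beta^2A)$ | $\Omega(e^{R/2})$ on every instance |
| Any anonymous scheme | any $2$-stable rule | $\Omega(R)$ in the worst case |
| `DPO-Mix-P` | $1/(\beta^2A)$ | at most $\lceil R\rceil$ |

The bounds of Theorem 2 also affect the value. Take $\pi_{\rm ref}\propto e^{-r/\beta}$ there, so that $\pi^\star$ is uniform. Until the learned gap reaches $R-1$, each good response is at most $e^{-1/\beta}$ times as likely as each bad one. The value gap then stays above a positive constant depending only on $\beta$.

## 6 Conclusion

For large rewards, the choice of sampler decides whether DPO takes linearly or exponentially many steps. The policy-guided sampler is optimal in a natural class and is exponentially faster than the reward-guided sampler that it approximates.

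The analysis has three limitations. 1) It assumes tabular policies and exact Bradley–Terry preferences. 2) For a nonuniform base distribution it covers the preconditioned update (3), and leaves plain gradient descent open. 3) It counts updates, and does not reduce the number of labels needed to estimate a large gap. See Appendix C.

# Appendix

## A Proofs of Convergence Rates of Exact DPO

Define $\phi(x)=\operatorname{sgn}(x)(1-e^{-|x|})$ and
$$n(u,x):=\frac{\sigma(u+x)-\sigma(u)}{\sigma'(u)}=\int_0^x\frac{\sigma'(u+s)}{\sigma'(u)}\,ds=(1-e^{-x})\frac{1+e^{-u}}{1+e^{-u-x}}.\tag{4}$$
Note that $n(-u,-x)=-n(u,x)$. One step of `DPO-Mix-P` is the map
$$F(z)_a=z_a+\frac1A\sum_bn(z_{ab},\,r_{ab}-z_{ab}).$$
Let $\mathcal K$ be the convex set of $z$ for which both $z$ and $r-z$ are sorted. It contains $0$ and $r$.

### A.1 Technical Lemmas

**Lemma 1.** On the quadrant $u,x\ge0$:

(i) $\phi(x)\le n(u,x)\le\phi(x)+\phi(x)^2e^{-u}\le2$.

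(ii) Both $u+n(u,x)$ and $x-n(u,x)$ are nonnegative and nondecreasing in each variable.

(iii) $n(u+u',x+x')\le n(u,x)+n(u',x')$ for all $u',x'\ge0$.

*Proof.* The last fraction in (4) equals $1+e^{-u}\phi(x)/(1+e^{-u-x})$, which gives (i).

We have $(\log\sigma')'(u)=-\tanh(u/2)$. Hence for $u,s\ge0$, the integrand in (4) lies in $(0,1]$ and is nonincreasing in both $u$ and $s$. So $n$ is nonincreasing in $u$ and concave in $x$, with $n(u,0)=0$ and $0<\partial_xn\le1$. Also
$$1+\partial_un=\frac{\sigma'(u+x)}{\sigma'(u)}+n(u,x)\tanh(u/2)>0.$$
These facts give (ii).

For (iii), concavity gives $n(u+u',x+x')\le n(u+u',x)+n(u+u',x')$. Now use monotonicity in the first variable. ∎

**Lemma 2.** Let $u,x\in\mathbb R^A$ be sorted, let $\mu$ be a distribution, and put $f_a=\sum_b\mu(b)\,n(u_{ab},x_{ab})$. Then $u+f$ and $x-f$ are sorted, and
$$n(u_{A1},x_{A1})\le f_A-f_1\le4.$$

*Proof.* Up to a constant independent of $a$,
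$$u_a+f_a=\sum_b\mu(b)\big[u_{ab}+n(u_{ab},x_{ab})\big].$$
Fix $b$. By Lemma 1(ii), the bracket is nonnegative and nondecreasing in $a$ for $a\ge b$. By oddness, it is nonpositive and nondecreasing in $a$ for $a\le b$. So $u+f$ is sorted. The same argument with $x_{ab}-n(u_{ab},x_{ab})$ shows that $x-f$ is sorted. Finally,
$$f_A-f_1=\sum_b\mu(b)\big[n(u_{Ab},x_{Ab})+n(u_{b1},x_{b1})\big],\tag{5}$$
and Lemma 1(iii) and (i) give the two bounds. ∎

**Lemma 3.** For $z\in\mathcal K$, the Jacobian $J(z)$ of $F$ is row-stochastic, and every entry of $J(r)$ is $1/A$. If $z\in\mathcal K$ and $\|v\|_{\rm sp}\le1$, then
$$\|F(z+v)-F(z)-J(z)v\|_\infty\le\|v\|_{\rm sp}^2.$$
Moreover, $F$ is nonexpansive on $\mathcal K$ in $\|\cdot\|_\infty$.

*Proof.* Put $p=\sigma(r_{ab})$ and $u=z_{ab}$. The $(a,b)$ summand of $F$ is $p(1+e^{-u})-(1-p)(1+e^u)$. Its derivative is $-h(u)$, where
$$h(u)=pe^{-u}+(1-p)e^u.$$
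The function $h$ is positive and convex, and $h(0)=h(r_{ab})=1$. On $\mathcal K$ the point $u$ lies between $0$ and $r_{ab}$, so $0<h(u)\le1$. The off-diagonal entries of $J$ are $h(u)/A$ and its rows sum to one, which proves the claims about $J$. Nonexpansiveness follows because $\mathcal K$ is convex.

With $x=v_{ab}$, the Taylor remainder of the summand is
$$pe^{-u}(e^{-x}-1+x)-(1-p)e^u(e^x-1-x).$$
For $|x|\le1$ its absolute value is at most $h(u)x^2\le x^2$. ∎

### A.2 Theorem 1 and Corollary 1: Global Convergence of `DPO-Mix-P`

We treat the general update (3). Lemma 2 with $(u,x)=(z,\delta)$ shows that the iterates stay in $\mathcal K$. This is part (a). It also gives $\|\delta\|_{\rm sp}=R-z_{A1}$.

Let $\mathcal N(u)=u+n(u,R-u)$ be the scalar Newton map. By Lemma 1(ii) it maps $[0,R]$ into itself. It is nondecreasing there, because
$$\mathcal N'(u)=n(u,R-u)\tanh(u/2)\ge0.$$
Lemma 2 gives $z^{(t+1)}_{A1}\ge\mathcal N(z^{(t)}_{A1})$, so $z^{(t)}_{A1}\ge U_t$ by induction.

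Suppose $r$ takes two values. By (a), tied responses have equal implicit rewards. In each bracket of (5), one term is then zero and the other is $n(z_{A1},\delta_{A1})$. Equality follows, which proves (b).

Let $D$ and $D^+$ be the errors before and after a step. Lemmas 2 and 1(i) give
$$D^+\le D-1+e^{-D}\le D^2/2.$$
Apply the inequality $e^s\le1+(e-1)s$, valid on $[0,1]$, with $s=e^{-D}$. This yields
$$e^{D^+}-1\le(e^D-1)/e.\tag{6}$$
Iterating these inequalities on a two-valued instance gives the bounds on $E_T(R)$ in (c). Since $E_{\lceil R\rceil}(R)\le\log2<1$, the last claim of (c) follows.

For the rest of Corollary 1, write $\pi_v\propto\pi_{\rm ref}e^{v/\beta}$. The derivatives of $V(\pi_v)$ and $\mathsf{KL}(\pi_v\|\pi_{\rm ref})$ in a direction $g$ are, respectively,
$$\beta^{-1}\operatorname{Cov}_{\pi_v}(r-v,g)\qquad\text{and}\qquad\beta^{-2}\operatorname{Cov}_{\pi_v}(v,g).$$
Two sorted vectors have nonnegative covariance under any distribution. So for $z\in\mathcal K$, the value is nondecreasing along the segment from $0$ to $z$, and the divergence is nondecreasing along the segment from $z$ to $r$. ∎

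### A.3 Theorem 2: Lower Bounds for Anonymous Samplers

By anonymity and induction, $z$ and every sampling distribution are constant on $S$ and on its complement. Let $w_1$, $w_0$ and $w_\times$ be the current weights inside $S$, outside $S$, and across. Let $u$ be the gap in $z$ between the two groups. The error is $|R-u|$, and (1) becomes
$$u\leftarrow u+w_\times\big(\sigma(R)-\sigma(u)\big).\tag{7}$$
Taking $v=\mathbb 1_S-\frac{|S|}{A}\mathbb 1$ in (2) gives $w_\times\sigma'(u)\le\lambda$. Hence, whenever $0\le u\le R$, the increment $s$ in (7) satisfies
$$0\le s\le\lambda\,n(u,R-u)\le2\lambda.\tag{8}$$

(a) Suppose $\lambda=1$ and $0\le u\le U_t$. Then $0\le u+s\le\mathcal N(u)\le U_{t+1}$. Induction proves the claim.

(b) Let $\tau'\le\tau$ be the first step with $u\ge R-1$. We may assume it is finite. Inequality (8) holds at all earlier steps, so $2\lambda\tau'\ge R-1$.

(c) Take $v=\mathbb 1_{\{a\}}-\mathbb 1_{\{b\}}$ for distinct $a,b\in S$, and keep only the pairs inside $S$ in (2). This gives $w_1\cdot2|S|/(4A)\le2\lambda$. Both groups have at least $2A/5$ elements, so $w_1\le10\lambda$, and likewise $w_0\le10\lambda$.

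Consider a homogeneous component that gives probability $m_1$ to each response in $S$ and $m_0$ to each other response. It contributes to $w_1,w_0,w_\times$ in the proportions $m_1^2,m_0^2,m_0m_1$. Therefore $w_\times\le(w_0+w_1)/2\le10\lambda$.

Before time $\tau'$ we thus have both $s\le10\lambda e^{-u}$ and $s\le2\lambda$. By convexity of the exponential,
$$e^{u+s}-e^u\le e^us\,\frac{e^{2\lambda}-1}{2\lambda}\le5(e^{2\lambda}-1).$$
Since $\tau'\ge1$, summing gives $e^{R-1}\le1+5(e^{2\lambda}-1)\tau'\le5e^{2\lambda}\tau'$. ∎

### A.4 Theorem 3: Slow Convergence of `DPO-Mix-R`

The identity $(\sigma(x)-\frac12)/\sigma'(x)=\sinh x$ gives
$$z^{(1)}_a=\frac1A\sum_b\sinh(r_{ab}).$$
Since $\sinh x-x$ is nondecreasing, the vector $d=z-r$ is sorted at time $1$. By convexity of $\sinh$ on $[0,\infty)$,
$$z^{(1)}_{A1}=\frac1A\sum_b\big[\sinh(r_{Ab})+\sinh(r_{b1})\big]\ge2\sinh(R/2).$$

Each later step is $d_a\leftarrow d_a-\frac1A\sum_bn(r_{ab},d_{ab})$. Apply Lemma 2 with $(u,x)=(r,d)$. The vector $d$ stays sorted, so the error is $d_{A1}$. It falls by at most $4$ per step, which gives the lower bound. It falls by at least $\phi(d_{A1})$ per step, which gives convergence. ∎

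### A.5 Theorem 4: Trajectory of `DPO-Mix-P`

Fix $T\ge1$, and put $z^*=\Pi_T(r)$ and $\delta^*=r-z^*$. We compare both $z^*$ and $z^{(T)}$ with the auxiliary iteration
$$d^{(0)}=r,\qquad d^{(t+1)}=d^{(t)}-f^{(t)},\qquad f^{(t)}_a=\frac1A\sum_b\phi\big(d^{(t)}_{ab}\big).$$
Both $\phi(x)$ and $x-\phi(x)$ are nondecreasing, so every $d^{(t)}$ and $f^{(t)}$ is sorted. Hence, for $a>b$, the gap $d^{(t)}_{ab}$ is nonincreasing in $t$. Also $\tilde z^{(t)}:=r-d^{(t)}=\sum_{s<t}f^{(s)}$ lies in $\mathcal K$.

**Step 1: a property of the projection.** A zero-sum vector $v$ lies in $T\mathcal P$ exactly when
$$\sum_{a\in S}v_a\le T\,|S|(A-|S|)/A\qquad\text{for all }S.$$
The vector $Tq$ satisfies these constraints, with equality on each set $\{k+1,\dots,A\}$.

The projection satisfies $\langle\delta^*,v-z^*\rangle\le0$ for all $v\in T\mathcal P$. Suppose $\delta_a^*>\delta_b^*$. Taking $v$ to be $z^*$ with coordinates $a$ and $b$ exchanged gives $z^*_a\ge z^*_b$, and so $r_a>r_b$. Thus $\delta^*$ is sorted. Taking $v=Tq$ and summing by parts gives
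$$0\ge\sum_{k=1}^{A-1}(\delta^*_{k+1}-\delta^*_k)\sum_{l>k}(Tq_l-z^*_l).$$
Both factors in each term are nonnegative, so each term vanishes.

Fix $a$, and let $j\ge a$ be the last index with $\delta^*_j=\delta^*_a$. Then $\sum_{l>j}(Tq_l-z_l^*)=0$. Hence $\sum_{l=i}^j(Tq_l-z^*_l)\ge0$ for every $i\le j$, and therefore
$$\operatorname{avg}_{[i,j]}(r-Tq)\le\operatorname{avg}_{[i,j]}\delta^*\le\delta^*_a.\tag{9}$$

**Step 2: the auxiliary iteration follows the projection.** With $a$ and $j$ as above, define
$$m_t=\max_{i\le j}\ \operatorname{avg}_{[i,j]}\big(d^{(t)}-(T-t)q\big),\qquad0\le t\le T.$$
By (9), $m_0\le\delta^*_a$. Also $m_T\ge d^{(T)}_j\ge d_a^{(T)}$.

Fix $t<T$. Put $s=T-t-1$ and $y=d^{(t+1)}-sq$, and let $i$ attain $m_{t+1}$. Maximality implies $y_i\ge m_{t+1}$, and $\operatorname{avg}_{[b,i-1]}y\le m_{t+1}$ for each $b<i$. So for $b<i\le l\le j$,
$$d^{(t)}_{lb}\ge d^{(t+1)}_i-\operatorname{avg}_{[b,i-1]}d^{(t+1)}\ge s\big(q_i-\operatorname{avg}_{[b,i-1]}q\big)\ge\frac{s(i-b)}A.$$

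Now average $f^{(t)}$ over $[i,j]$. Pairs inside the interval cancel, and each $b>j$ contributes at least $-1/A$. Thus
$$\operatorname{avg}_{[i,j]}f^{(t)}\ge\frac{(i-1)-(A-j)}A-\frac1A\sum_{k=1}^{i-1}e^{-sk/A}\ge\operatorname{avg}_{[i,j]}q-\min\{1,1/s\},$$
where $1/0=\infty$. It follows that $m_{t+1}\le m_t+\min\{1,1/s\}$. Summing over $t$ gives $d_a^{(T)}\le\delta^*_a+2+\log T$.

Replace $r$ by $-r$ and reverse the labels. Since $\phi$ is odd and $\mathcal P=-\mathcal P$, the same argument gives the opposite inequality. Therefore
$$\|\tilde z^{(T)}-z^*\|_\infty\le2+\log T.\tag{10}$$

**Step 3: `DPO-Mix-P` follows the auxiliary iteration.** Let $a>b$. Every term of
$$f^{(s)}_{ab}=\frac1A\sum_c\big[\phi(d^{(s)}_{ac})-\phi(d^{(s)}_{bc})\big]$$
is nonnegative. For $b\le c\le a$ the term is at least $\phi(d^{(s)}_{ab})$, because $\phi$ is subadditive on $[0,\infty)$. Put $\omega=\phi(d^{(t)}_{ab})\in[0,1]$. Since the gaps are nonincreasing in time, summing over $s<t$ gives
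$$\tilde z^{(t)}_{ab}\ge t\,\frac{a-b}A\,\omega.$$
By Lemma 1(i), and because $x^2e^{-x}\le1$ for $x\ge0$,
$$0\le n\big(\tilde z^{(t)}_{ab},d^{(t)}_{ab}\big)-\phi\big(d^{(t)}_{ab}\big)\le\omega^2e^{-t(a-b)\omega/A}\le\min\Big\{1,\frac{A^2}{t^2(a-b)^2}\Big\}.$$
For $a<b$ the difference has the opposite sign and obeys the same bound in absolute value. Its average over $b$ is $F(\tilde z^{(t)})_a-\tilde z_a^{(t+1)}$. Comparing each signed part of this average with $\int_0^\infty\min\{1,(tx)^{-2}\}\,dx=2/t$ yields
$$\|F(\tilde z^{(t)})-\tilde z^{(t+1)}\|_\infty\le\min\{1,2/t\}.$$

Both $z^{(t)}$ and $\tilde z^{(t)}$ start at $0$ and lie in $\mathcal K$, where $F$ is nonexpansive by Lemma 3. Hence
$$\|z^{(T)}-\tilde z^{(T)}\|_\infty\le\sum_{t=0}^{T-1}\min\{1,2/t\}\le3+2\log T.$$
Together with (10), this proves the first claim.

**Step 4: the running time.** If $R\le1$, then $\tau=0$ and the claim is immediate. Suppose $R>1$, so that $1\le\tau\le\lceil R\rceil$ by Theorem 1.

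At $T=\lceil\Gamma(r)\rceil$, the projection $\Pi_T(r)$ is $r$ minus its mean. The error is therefore at most $10+6\log T$. By (6), a further $\lceil10+6\log T\rceil$ steps bring it below $1$. Thus $\tau\le\Gamma(r)+12+6\log(1+R)$.

Conversely, $\Gamma$ is a seminorm bounded by $\|\cdot\|_{\rm sp}$, so
$$\Gamma(r)\le\Gamma(\delta^{(\tau)})+\Gamma\big(z^{(\tau)}-\Pi_\tau(r)\big)+\Gamma\big(\Pi_\tau(r)\big)\le1+(10+6\log\tau)+\tau.$$
Since $\tau\le1+R$, this completes the proof. ∎

## B Proof of Convergence Rates of Empirical DPO

By a union bound, with probability at least $1-\gamma$ we have $\|\xi^{(t)}\|_\infty\le\nu$ for all $t<T$. We work on this event.

Let $\bar z^{(t)}\in\mathcal K$ be the exact iterates, and put $\zeta_t=\|z^{(t)}-\bar z^{(t)}\|_{\rm sp}$. A row-stochastic matrix does not increase $\|\cdot\|_{\rm sp}$. So whenever $\zeta_t\le1$, Lemma 3 gives
$$\zeta_{t+1}\le\zeta_t+2\zeta_t^2+2\nu.$$
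The assumption on $\nu$ gives $2(4\nu T_0)^2\le2\nu$ and $4\nu T_0\le1/12$. By induction, $\zeta_t\le4\nu t$ for $t\le T_0$. Theorem 1 then yields
$$\|\delta^{(T_0)}\|_{\rm sp}\le2^{-7}+1/12<1/8.$$

Put $D_j=\|\delta^{(T_0+j)}\|_{\rm sp}$. Apply Lemma 3 at the fixed point $r$, where $J(r)v$ is a constant vector. This gives $D_{j+1}\le2D_j^2+2\nu$ whenever $D_j\le1$.

Let $c_j=\frac12\,4^{-2^j}$, so that $c_0=1/8$ and $c_{j+1}=2c_j^2$. Note that $\nu\le1/144$. If $D_j\le c_j+5\nu$, then
$$D_{j+1}\le c_{j+1}+(20c_j+50\nu+2)\nu\le c_{j+1}+5\nu.$$
Induction up to $j=k$ proves Theorem 5. ∎

## C Further Discussions

**Initialization.** Theorem 1 does not extend to arbitrary starting points. With two responses and $r=0$, the gap under `DPO-Mix-P` evolves by $u\leftarrow u-\sinh u$. If $|u|\ge3$, its magnitude at least doubles at every step. The reference policy is a safe start because $0\in\mathcal K$ for every reward.

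**Tuning `DPO-Mix-R`.** No constant learning rate makes `DPO-Mix-R` fast on all rewards of range at most $R$. Multiply its learning rate by $\kappa>0$. Suppose it reaches error $1$ within $T$ steps on the two-valued instances with gaps $2$ and $R\ge2$. Both runs follow (7).

On the first instance, each step adds at most $\kappa/\sigma'(2)<10\kappa$, so $\kappa\ge1/(10T)$. On the second, the first step adds $\kappa\sinh R$ and each later step subtracts at most $2\kappa$. Hence $\kappa(\sinh R-2T)\le R+1$. Together these give $T\ge\sinh R/(10R+12)$.

**Updates and labels.** Consider two-valued rewards with gaps $R$ and $R+3$. The law of any single label differs between them by at most $e^{-R}$ in total variation. Every method therefore needs $\Omega(e^R)$ labels to reach error $1$ on both with probability $2/3$. On such instances, keeping the noise scale in Theorem 5 small requires large batches. The gain from the sampler is that about $R$ sequential updates suffice.
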